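# A Faster Algorithm for Single-item Capacitated Lot Sizing with Integer Costs, Many Linear Production Cost Pieces and General Holding Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shaw and Wagelmans solve the Capacitated Economic Lot Size problem with general holding costs in $O(n^2\bar q\bar d)$ time. Here $n$ is the number of periods, $\bar d$ is the average demand, and $\bar q$ is the average number of linear pieces in a production cost function. We show that the linear dependence on $\bar q$ can be beaten. Suppose that the cost data are integers of absolute value at most $W$, that $\bar q\ge2$, and that no capacity exceeds $\bar q^{\,\alpha}$, where $\alpha\geq 1$. We give a deterministic algorithm that runs in $O(n^2\bar q^{\,1-\varepsilon}\bar d)$ time, up to factors polylogarithmic in $n$, $W$ and the total demand, where $\varepsilon=\Omega(\alpha^{-4}\log^{-3}(2\alpha))$. The saving is therefore polynomial whenever $\bar q$ is at least a fixed positive power of the largest capacity. Backlogging, inventory bounds and start-up costs are allowed. If holding costs can only be evaluated point by point, then $\Omega(n^2\bar d)$ evaluations are necessary, so $\bar q$ is the only factor that can be reduced. The algorithm uses fast matrix multiplication and is of theoretical interest.

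**Key words:** Economic lot sizing, dynamic programming, min-plus convolution, computational complexity.

## 1 Introduction

A planner must meet known demands for one product in $n$ consecutive periods. Every period has a production capacity, a cost that depends on the amount produced, and a cost that depends on the inventory left at its end. The Capacitated Economic Lot Size problem asks for a cheapest production plan. We study the version in which production costs are piecewise linear and holding costs are arbitrary.

Polynomial algorithms for special cases go back to Wagner and Whitin (1958); see Brahimi *et al.* (2017) for a survey. Koca *et al.* (2014), Ou (2017) and Papadopoulos (2026) treat production costs whose breakpoints are the same in all periods. They need structured holding costs, and the exponents of their running times grow with the number of breakpoints. Van Hoesel and Wagelmans (2001) give approximation schemes for monotone costs.

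The general problem is NP-hard. Florian *et al.* (1980) solve it in $O(n^2\bar c\bar d)$ time, where $\bar c$ is the average capacity. Shaw and Wagelmans (1998) lower this to $O(n^2\bar q\bar d)$ by spending constant amortized time on each combination of an inventory level and a piece.

One stage of these dynamic programs is a min-plus convolution. Alman and Vassilevska Williams (2026) recently found a truly subquadratic algorithm for this operation on polynomially bounded integers. Applied to blocks of length $c$, the largest capacity, it solves the lot sizing problem in about $n^2c^{1-\delta}\bar d$ time for a small constant $\delta>0$. This helps only if $\bar q>c^{1-\delta}$, and later improvements of $\delta$ leave the same kind of restriction. Below that threshold we know of no bound better than that of Shaw and Wagelmans.

In this paper we obtain a polynomial saving when $\bar q\ge c^{1/\alpha}$, for *every* fixed $\alpha\ge1$, provided that the costs are integers. Apart from polylogarithmic factors, our algorithm takes $O(n^2\bar q^{\,1-\varepsilon}\bar d)$ time, and $1/\varepsilon$ grows only polynomially with $\alpha$. For holding costs given by an evaluation oracle, we also show that the factor $n^2\bar d$ is unavoidable. In that model, saving a power of $c$ is therefore impossible if $\bar q=c^{o(1)}$.

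Several ingredients are due to others. From Alman and Vassilevska Williams we take the plan of reducing costs modulo a deterministically chosen prime and then computing only the wanted entries of a large product. Selected entries of convolutions are also computed in the preprints [18] and [19]. Closest to our setting is the randomized algorithm of Chan *et al.* (2026) for $k$-SUM with odd $k$, which is a 3SUM problem with one very small set. We claim no priority for the fact that such unbalanced problems admit some saving, and we have not compared our exponent with theirs. Lemma 1 below is a known kind of non-rigidity result (Alman and Williams (2017), Dvir and Liu (2020)), and its proof follows the approach of Alman (2021) and Kivva (2021).

Our contribution has two parts. We combine non-rigidity with the matrix multiplication algorithm of Coppersmith (1982) to get a deterministic method whose saving in the exponent decays only polynomially with $\alpha$. We then extend this method from isolated lot sizes to linear pieces of arbitrary lengths and slopes.

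Section 2 fixes the model. Section 3 treats the basic case, in which every piece is a single lot size. Section 4 proves the main result, Theorem 3, and adds start-up costs. The lower bound is in Section 5, and Section 6 concludes.

## 2 Problem Description

Let $d_t$ and $c_t$ be the demand and capacity of period $t$, both nonnegative integers. With production levels $x_t$ and ending inventories $s_t$, the problem is

$$
(CELS)\qquad
\begin{aligned}
\min\ & \sum_{t=1}^n \big(p_t(x_t)+h_t(s_t)\big)\\
\text{s.t. }\ & s_t=s_{t-1}+x_t-d_t, && t=1,\dots,n,\\
& x_t\in\{0,1,\dots,c_t\}, && t=1,\dots,n,\\
& s_0=s_n=0 .
\end{aligned}
$$

Production levels are integers, as in the recursion of Shaw and Wagelmans.

The function $p_t$ is given by $q_t\geq 1$ disjoint intervals of $\{0,\dots,c_t\}$, called *pieces*. On each piece it has the form $f+\sigma x$, and outside the pieces it is $+\infty$. It need not be continuous, monotone, convex or concave. A value $h_t(s)$ can be obtained in constant time and may be $+\infty$. All coefficients $f,\sigma$ and all finite holding costs are integers of absolute value at most $W$, where $W\ge2$.

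Put $D=\sum_t d_t=n\bar d$, $\bar q=\sum_tq_t/n$ and $c=\max_t c_t$. No plan produces more than $D$ units, so we take $1\le c\le D$. In Sections 3 and 4 we assume that

$$\bar q\ge2\quad\text{and}\quad c\le\bar q^{\,\alpha}\quad\text{for some }\alpha\ge1, \tag{1}$$

and we write

$$q=\lceil\bar q\rceil,\qquad N=c+1,\qquad \varepsilon=\frac{\gamma}{\alpha^4\log^3(2\alpha)} . \tag{2}$$

Here $\gamma\in(0,0.01]$ is an absolute constant, fixed in the proof of Theorem 1. Note that $q\le N\le q^{\alpha+1}$.

Logarithms are binary, and $[L]=\{0,\dots,L-1\}$. We use a random access machine with words of $O(\log(nDW))$ bits. The notation $\tilde O(\cdot)$ hides a fixed power of $\log(nDW)$, or of $\log U$ in Subsection 3.2. No hidden constant depends on $\alpha$.

## 3 The Basic Dynamic Programming Procedure

In the basic model every piece consists of one point, so period $t$ offers a list of $q_t$ lot sizes. We first state the recursion, then solve a counting problem, and finally use the counts to evaluate the recursion.

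### 3.1 The Recursion Formulas

For $y\in[D+1]$, let $F_t(y)$ be the least cost of periods $1,\dots,t$ when their total production is $y$. Set $F_0(0)=0$ and $F_0(y)=+\infty$ for $y>0$. Arrays are taken to be $+\infty$ outside their ranges. Then

$$F_t(y)=h_t(y-d_1-\dots-d_t)+\min_x\{p_t(x)+F_{t-1}(y-x)\}, \tag{3}$$

and the optimal value is $F_n(D)$. Finite entries have absolute value $O(nDW)$. Once the arrays are known, an optimal plan is recovered in $O(nD)$ time by trying all production levels at one state per period.

Split the pieces of each period into batches of at most $q$. This gives $\sum_t\lceil q_t/q\rceil\le 2n$ batches in all. Hence it suffices to compute at most $2n$ arrays of the form

$$C(y)=\min_x\{p(x)+A(y-x)\},\qquad y\in[D+1], \tag{4}$$

where $A$ is an array on $[D+1]$ and $p$ has at most $q$ pieces, all contained in $[N]$.

### 3.2 The Central Issue

Let $\theta=\lceil q^{0.1}\rceil$. We want to discard $\theta$ lot sizes at once in much less than $\theta$ time. This leads to the following problem.

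*(CI)* Given an integer $U$ with $q\le U\le q^{5\alpha}$ and sets $E,B\subseteq[U]$ with $|B|\le q$, partition $B$ into $O(q^{0.9})$ groups $B_j$ of at most $\theta$ elements. Build tables from which

$$\kappa_j(x)=|\{b\in B_j : x-b\in E\}|$$

can be computed for any group $j$ and any integer $x$.

We use three published results.

* **(R1)** For $m\geq2$, the $m$-th prime is at most $m^2$, and it is $O(m\log m)$ (Chebyshev's estimates).
* **(R2)** The least prime congruent to 1 modulo $L$ is $O(L^{5.5})$ (Heath-Brown (1992)).
* **(R3)** Over a prime field of order $O(T^2)$, a $T\times\lfloor T^{0.1}\rfloor$ matrix and a $\lfloor T^{0.1}\rfloor\times T$ matrix can be multiplied deterministically in $T^2(\log T)^{O(1)}$ time (Coppersmith (1982); see Lemma 2.3 and Appendix A of Williams (2014)).

**Parameters.** Write $U=q^a$, so that $1\le a\le5\alpha$, and let $m=\lceil300a\rceil$. Until the proof of Theorem 1 we assume that $\log q\ge m^4$. Let $\pi_1<\dots<\pi_m=P$ be the first $m$ primes, and put

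$$r=\pi_1\cdots\pi_m,\qquad \beta=8m^2P^2,\qquad \ell=\lceil r/\beta\rceil,\qquad R=r-\ell+1 .$$

Then $\ell\le R$ and $R\ge r(1-1/\beta)\ge r/2$. Since $m\ge300$ and $P\le m^2$, we have $r\ge m!\ge(m/e)^m\ge 2P^{m/3}$. Therefore

$$P^{m/3}\le R\le r\le P^m\le q^{0.001}. \tag{5}$$

Let $k$ be the largest integer with $R^k\le Uq^{-1/3}$. By (5), $k\ge1$. Put

$$V=R^k,\qquad g=\exp\!\big(k/(2m^2P^2)\big).$$

From (5) we get $P^{mk/3}\le R^k\le q^a$ and $P^{2mk}\ge R^{k+1}>q^{2a/3}$. These inequalities, the bounds $300a\le m\le301a$ and the choice of $k$ give

$$q^{1/903}\le P^k\le q^{0.01},\qquad q^{1/3}\le U/V\le q^{0.34}. \tag{6}$$

We compute in the field $\mathbb F$ whose order is the least prime congruent to 1 modulo $r\theta$. By (R2), $\theta<|\mathbb F|=O(q^{0.56})$. For each $i$, this field contains an element $\zeta_i$ of order $\pi_i$. A sieve and exhaustive search find the field and these elements in $\tilde O(q^{0.56})$ time.

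Let $G_i=\mathbb Z_{\pi_i}^k$. The Chinese remainder theorem identifies $G=\mathbb Z_r^k$ with $G_1\times\dots\times G_m$. The Fourier matrix of $G_i$ is $H_i=(\zeta_i^{\,x\cdot y})_{x,y\in G_i}$, and that of $G$ is the Kronecker product $H=H_1\otimes\dots\otimes H_m$. These matrices are invertible because $r\neq0$ in $\mathbb F$.

**Lemma 1** *In $\tilde O(q^{0.03})$ time one can write each $H_i$ as $S_i+L_iQ_i$, where every row of $S_i$ has at most $P^{4k/m}$ nonzero entries and $Q_i$ has at most $\min\{1,8/g\}\,|G_i|$ rows.*

**Proof.** Let $\pi=\pi_i$. The matrix $H_i$ is the $k$-th Kronecker power of $(\zeta_i^{\,xy})_{x,y\in[\pi]}$. The leading principal minors of this small matrix are nonzero Vandermonde determinants, so it is a product of a lower and an upper triangular matrix. Hence $H_i=T_1T_2$, where $T_1$ and $T_2$ are the $k$-th Kronecker powers of the two factors.

Let $T$ be $T_1$ or $T_2$, and let $\Sigma(x)$ be the sum of the coordinates of $x\in[\pi]^k$. If $T(x,y)\ne0$, then coordinatewise $x\ge y$ in the case of $T_1$, and $x\le y$ in the case of $T_2$. Write $T=T'+T''$, where $T'$ keeps the entries with $|\Sigma(x)-\Sigma(y)|\le k/m$.

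The number of nonzero entries in a row of $T'$ is at most the number of vectors $z\in\mathbb Z_{\ge0}^k$ with $\Sigma(z)\le k/m$. This number is at most

$$\sum_{z\in\mathbb Z_{\ge0}^k}(m+1)^{k/m-\Sigma(z)}=(m+1)^{k/m}(1+1/m)^k\le(3(m+1))^{k/m}\le P^{2k/m}.$$

Every nonzero entry of $T''$ lies in a row or a column whose index $z$ satisfies $|\Sigma(z)-k(\pi-1)/2|>k/(2m)$. By Hoeffding's inequality, the fraction of such indices is at most $2\exp(-k/(2m^2P^2))=2/g$. So $T''$ has rank at most $4|G_i|/g$.

Take $S_i=T_1'T_2'$, which has the required sparsity. The matrix $H_i-S_i=T_1''T_2+T_1'T_2''$ has rank at most $8|G_i|/g$, and Gaussian elimination gives a rank factorization $L_iQ_i$. The work is $\tilde O(|G_i|^3)$, which is $\tilde O(q^{0.03})$ by (6). $\square$

For $u,v:G\to\mathbb F$, let $(u*v)(z)=\sum_{y\in G}u(z-y)v(y)$. The next lemma gives access to many such convolutions without writing them down.

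**Lemma 2** *Let $M$ functions $u_w$ and $J$ functions $v_j$ from $G$ to $\mathbb F$ be given, where $M,J\ge q^{1/3}$. After $\tilde O(MJ|G|/g)$ preprocessing time, any value $(u_w*v_j)(z)$ can be computed in $\tilde O(q^{0.05})$ time.*

**Proof.** Compute all vectors $\hat u_w=H^{-1}u_w$ and $\hat v_j=H^{-1}v_j$. Transforming one of the $km$ coordinates at a time costs $O(kmP)=\tilde O(1)$ operations per entry, and thus $\tilde O((M+J)|G|)$ in total. This is within the bound, because $g\le P^k\le\min\{M,J\}$.

Let $\xi_{wj}$ be the entrywise product of $\hat u_w$ and $\hat v_j$. We do not store it, but each of its entries costs one multiplication. The convolution theorem gives $u_w*v_j=|G|\,H\xi_{wj}$.

Write $S_{<i}=S_1\otimes\dots\otimes S_{i-1}$ and $H_{>i}=H_{i+1}\otimes\dots\otimes H_m$. Replacing the factors $H_i$ by $S_i$ one at a time yields

$$H=S_1\otimes\dots\otimes S_m+\sum_{i=1}^m S_{<i}\otimes L_iQ_i\otimes H_{>i}.$$

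Consequently,

$$H\xi_{wj}=(S_1\otimes\dots\otimes S_m)\,\xi_{wj}+\sum_{i=1}^m(S_{<i}\otimes L_i\otimes I)\,Y_{iwj}, \tag{7}$$

where $Y_{iwj}=(I\otimes Q_i\otimes H_{>i})\,\xi_{wj}$. We store the vectors $Y_{iwj}$, each of which has at most $8|G|/g$ entries.

To compute them, fix $i$, a row $\rho$ of $Q_i$, and all components of $\chi=(\chi_1,\dots,\chi_m)\in G$ other than $\chi_i$. For each $i$ there are at most $8|G|/g$ such choices. As $w$ and $j$ vary, the sums

$$\sum_{\chi_i\in G_i}Q_i(\rho,\chi_i)\,\hat u_w(\chi)\,\hat v_j(\chi)$$

form the product of an $M\times|G_i|$ matrix and a $|G_i|\times J$ matrix. Cut this product into square tiles of side $\lceil q^{1/3}\rceil$. Since $|G_i|\le q^{0.01}$, (R3) applies to every tile, and the product costs $\tilde O(MJ)$.

These products give all vectors $(I\otimes Q_i\otimes I)\xi_{wj}$. Applying $H_{>i}$ to them costs $\tilde O(1)$ per entry. As $m=\tilde O(1)$, the preprocessing bound follows.

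To answer a query, evaluate entry $z$ of (7). By Lemma 1 and (6), a row of any of the $m+1$ matrices on the right has at most $P^{4k}\cdot P^k\le q^{0.05}$ nonzero entries. They can be listed from the rows of the factors in $\tilde O(1)$ time each. $\square$

We can now solve the counting problem.

**Theorem 1** *Problem (CI) can be solved deterministically in $\tilde O(Uq^{0.9-4\varepsilon})$ time, in such a way that each count $\kappa_j(x)$ takes $\tilde O(q^{0.05})$ time.*

**Proof.** If $\log q<m^4$, then $q^{4\varepsilon}=O(1)$, because $m=O(\alpha)$. In this case we split $B$ arbitrarily into $\lceil |B|/\theta\rceil$ groups of size at most $\theta$. One fast polynomial multiplication per group tabulates all counts, in $\tilde O(Uq^{0.9})$ total time.

Now let $\log q\ge m^4$. We transfer the problem to $G$ by a $k$-dimensional form of the classical overlap-save method. For $y\in\mathbb Z^k$ put $\langle y\rangle=\sum_{i=1}^k y_iR^{i-1}$. Every integer has a unique representation $Vw+\langle y\rangle$ with $w\in\mathbb Z$ and $y\in[R]^k$.

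*The groups.* Cut $[R]$ into at most $\beta$ intervals of at most $\ell$ integers. Put two elements of $B$ in the same cell if they have the same $w$ and, for every $i$, their digits $y_i$ lie in the same interval. Since $\beta\le P^5$, it follows from (6) that there are at most $\lceil U/V\rceil\beta^k\le2q^{0.39}$ cells.

Split each cell into groups of size $\theta$ and at most one smaller group. This gives at most $3q^{0.9}$ groups, and we add empty ones until there are $J=\lceil3q^{0.9}\rceil$. For every group we know an integer $b_j$ such that $B_j\subseteq\{b_j+\langle y\rangle:y\in[\ell]^k\}$.

*The functions.* Represent $\mathbb Z_r$ by the $r$ integers $-\ell+1,\dots,R-1$. For $y\in G$, written with these representatives, define

* $u_w(y)=1$ if $Vw+\langle y\rangle\in E$,
* $v_j(y)=1$ if $y\in[\ell]^k$ and $b_j+\langle y\rangle\in B_j$,

and let all other values be 0. Since $|\langle y\rangle|<V$, the function $u_w$ vanishes unless $0\le w\le\lceil U/V\rceil$. Apply Lemma 2 to these $M=\lceil U/V\rceil+1$ functions and to the $v_j$. By (6), $M\geq q^{1/3}$.

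*The counts.* Given $j$ and $x$, write $x-b_j=Vw+\langle z\rangle$ with $z\in[R]^k$. For $y\in[\ell]^k$, all coordinates of $z-y$ lie between $-\ell+1$ and $R-1$, so no reduction modulo $r$ occurs. Thus $u_w(z-y)=1$ exactly when $x-(b_j+\langle y\rangle)\in E$. The map $\langle\cdot\rangle$ is injective on $[\ell]^k$, and hence

$$(u_w*v_j)(z)=\kappa_j(x)\quad\text{in }\mathbb F.$$

As $0\le\kappa_j(x)\le\theta<|\mathbb F|$, this determines the count. If $w$ is outside the stored range, the count is 0.

*The running time.* We have

$$|G|=r^k\le V(1-1/\beta)^{-k}\le Ve^{2k/\beta}=V\sqrt g .$$

Constructing the functions and preprocessing them therefore takes $\tilde O(MJ|G|/g)=\tilde O(Uq^{0.9}/\sqrt g)$ time. This also covers the construction of the groups, the field and the matrices of Lemma 1. By (6) and (R1),

$$\ln\sqrt g=\frac{k}{4m^2P^2}\ge\frac{\log q}{3612\,m^2P^2\log P}=\Omega\!\left(\frac{\log q}{\alpha^4\log^3(2\alpha)}\right).$$

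We fix the absolute constant $\gamma$ in (2) small enough that $\sqrt g\ge q^{4\varepsilon}$. $\square$

### 3.3 The DP Algorithm

We first use the counts to decide which proposed costs are attained.

**Lemma 3** *Let $X\subseteq[N]$ with $|X|\le q$. Let $A$, $p$ and $C$ be integer arrays on $[N]$, $X$ and $[2N]$, respectively, with entries of absolute value $O(nDW)$. In $\tilde O(Nq^{1-2\varepsilon})$ time one can find all $y\in[2N]$ such that $p(x)+A(y-x)=C(y)$ for some $x\in X$ with $y-x\in[N]$.*

**Proof.** Call $(x,y)$ a *pair* if $x\in X$ and $y-x\in[N]$. There are at most $Nq$ pairs. The *defect* of a pair is $p(x)+A(y-x)-C(y)$. For a prime $\nu$, a pair is a *hit* if $\nu$ divides its defect. A hit is *false* if its defect is nonzero.

Let $\Pi=\lceil q^{0.1+2\varepsilon}\rceil$. For a prime $\nu$ with $\Pi\le\nu\le2\Pi$, put

$$
\begin{aligned}
E&=\{2\nu z+(A(z)\bmod\nu): z\in[N]\},\\
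B&=\{2\nu x+(p(x)\bmod\nu):x\in X\},\\
\tau_y&=2\nu y+(C(y)\bmod\nu).
\end{aligned}
$$

Two residues add up to less than $2\nu$. Hence the elements belonging to $z$ and $x$ have sum $\tau_y$ or $\tau_y+\nu$ exactly when $z+x=y$ and $(x,y)$ is a hit. One polynomial multiplication therefore counts all hits in $\tilde O(N\Pi)$ time.

Try every prime in the range and keep one with the fewest hits. This takes $\tilde O(N\Pi^2)=\tilde O(Nq^{0.24})$ time. The range contains $\Omega(\Pi/\log\Pi)$ primes, and a nonzero defect has $O(\log(nDW))$ prime divisors. Pairs with defect zero are hits for every prime. By averaging, the chosen prime has $\tilde O(Nq/\Pi)$ false hits.

Apply Theorem 1 to $E$ and $B$ with $U=2\nu N$. This is allowed because $q\le U\le4\Pi N\le q^{\alpha+4}\le q^{5\alpha}$. It takes $\tilde O(N\Pi q^{0.9-4\varepsilon})=\tilde O(Nq^{1-2\varepsilon})$ time. We identify the groups of $B$ with the corresponding subsets of $X$.

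For each $y$, go through the groups. Group $j$ contains an $x$ for which $(x,y)$ is a hit if and only if $\kappa_j(\tau_y)+\kappa_j(\tau_y+\nu)>0$. In that case examine its members directly. Stop working on $y$ as soon as a zero defect is found.

The counts take $\tilde O(Nq^{0.95})$ time in all. Each examination of a group either finishes some $y$ or meets a false hit that was not met before. So the examinations take $\tilde O(\theta(N+Nq/\Pi))=\tilde O(Nq^{1-2\varepsilon})$ time. $\square$

The standard device of scaling turns this test into a minimization.

**Lemma 4** *If $p$ is finite at no more than $q$ points of $[N]$, then (4) can be computed in $\tilde O(Dq^{1-2\varepsilon})$ time.*

**Proof.** Cut $A$ into $O(D/N)$ blocks of length $N$, padding the last one with $+\infty$. A block affects at most $2N$ entries of $C$. It thus suffices to handle one block, shifted to $[N]$, in $\tilde O(Nq^{1-2\varepsilon})$ time.

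Let $X$ be the set of points where $p$ is finite. After adding constants, all finite values of $A$ and $p$ lie between 0 and some $W'=O(nDW)$. Replace the infinite entries of the block by $2W'+1$, and read any result above $2W'$ as $+\infty$. For $i\ge0$ define

$$C_i(y)=\min\{\lfloor p(x)/2^i\rfloor+\lfloor A(y-x)/2^i\rfloor : x\in X,\ y-x\in[N]\}.$$

One call of Lemma 3 on zero arrays identifies the $y$ for which this set is empty. Their result is $+\infty$, and they receive dummy targets in later calls.

For every other $y$ we have $C_i(y)=0$ when $2^i>2W'+1$, and for all $i$

$$2C_{i+1}(y)\le C_i(y)\le2C_{i+1}(y)+2 .$$

Given $C_{i+1}$, three calls of Lemma 3 test the three possible values for all $y$ at once. The smallest value that is attained is $C_i(y)$. After $O(\log W')$ rounds we have $C_0$, which is the required array. $\square$

Applying Lemma 4 to the at most $2n$ batches of Subsection 3.1 gives the result for the basic model.

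**Theorem 2** *If the costs are integers, (1) holds and every piece is a single point, then (CELS) can be solved deterministically in $\tilde O(n^2\bar q^{\,1-2\varepsilon}\bar d)$ time.*

## 4 Extensions

### 4.1 Piecewise Linear Production Cost Functions

A long piece has too many points to be passed to Lemma 4. We pass only the points near its ends, and treat its interior on a coarser grid.

**Lemma 5** *If $p$ has at most $q$ pieces in $[N]$, then (4) can be computed in $\tilde O(Dq^{1-\varepsilon})$ time.*

**Proof.** Let $\Lambda=\lceil q^\varepsilon\rceil$. Call a point $x$ of a piece $\{x^-,\dots,x^+\}$ *inner* if $x^-+2\Lambda\le x\le x^+-2\Lambda$. The pieces contain at most $4\Lambda q$ points that are not inner. We minimize over these points with at most $4\Lambda$ calls of Lemma 4, in $\tilde O(Dq^{1-\varepsilon})$ time.

For the inner points, cover $[D+1]$ by the $O(D/\Lambda)$ blocks $K_i=i\Lambda+[\Lambda]$. Fix a piece with cost $f+\sigma x$, and consider the condition

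$$x^-+\Lambda\le(i-j)\Lambda\le x^+-\Lambda. \tag{8}$$

If $y\in K_i$ and $z\in K_j$, then $y-z$ differs from $(i-j)\Lambda$ by less than $\Lambda$. So (8) holds whenever $y-z$ is an inner point of the piece. Conversely, (8) implies that $y-z$ belongs to the piece.

Put $\mu(j)=\min_{z\in K_j}\{A(z)-\sigma z\}$. For $y\in K_i$ form the candidate value

$$f+\sigma y+\min\{\mu(j): j\text{ satisfies (8)}\}, \tag{9}$$

where an empty minimum is $+\infty$. By the two implications above, a finite candidate equals $p(x)+A(y-x)$ for some $x$ in the piece, and the candidate is at most $p(x)+A(y-x)$ for every inner $x$ of the piece. Hence $C(y)$ is the minimum of the candidates of all pieces and the value obtained from the points that are not inner.

It remains to compute the least candidate for each $y$. For every block $K_j$, build the lower convex hull of the finite points $(z,A(z))$, $z\in K_j$. The hulls do not depend on the piece and take $O(D)$ time in all. For a given piece, each $\mu(j)$ is then found by binary search.

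The indices $j$ in (8) form a window of fixed length that moves by one when $i$ increases by one. The routine of Shaw and Wagelmans (1998) finds the minima of all such windows in linear time. We thus obtain the minima in (9) in $\tilde O(D/\Lambda)$ time per piece.

On each block $K_i$, the candidates are now at most $q$ linear functions of $y$. Constructing their lower envelope and evaluating it on $K_i$ takes $\tilde O(q+\Lambda)$ time. Altogether the inner points cost $\tilde O(Dq/\Lambda+D)=\tilde O(Dq^{1-\varepsilon})$. $\square$

Lemma 5, applied to the at most $2n$ batches, proves our main result.

**Theorem 3** *Consider (CELS) with piecewise linear production costs, general holding costs, and integer cost data of absolute value at most $W$. If $\bar q\ge2$ and $c\le\bar q^{\,\alpha}$ with $\alpha\ge1$, then an optimal plan can be found, or infeasibility detected, deterministically in time*

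$$O\big(n^2\,\bar q^{\,1-\varepsilon}\,\bar d\,\log^{O(1)}(nDW)\big),\qquad \varepsilon=\frac{\gamma}{\alpha^4\log^3(2\alpha)} .$$

*The constant $\gamma>0$ and all implied constants are absolute.*

Because the constants are absolute, $\alpha$ may grow with the instance. Suppose, for example, that $n$, $D$ and $W$ are polynomial in $c$, and take $\alpha=\max\{1,\log c/\log\bar q\}$. If $\log\bar q\ge(\log c)^{4/5+\delta}$ for a fixed $\delta>0$, then the saving $\bar q^{\,\varepsilon}$ grows faster than every power of $\log c$. So the bound is $o(n^2\bar q\bar d)$ even for some values $\bar q=c^{o(1)}$.

### 4.2 Backlogging, Inventory Bounds and Start-up Costs

Recursion (3) already permits negative inventories, with $h_t$ giving the backlogging cost. Inventory bounds, including a ban on backlogging, are imposed by infinite values of $h_t$.

For start-up costs, let every period be either set up or idle. An idle period produces nothing and has no production cost. A period that is set up pays $p_t(x_t)$, which now includes the set-up cost even if $x_t=0$. If the previous period was idle, it also pays an integer start-up cost $\rho_t$ with $|\rho_t|\le W$.

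Let $F_t^0$ and $F_t^1$ be the versions of $F_t$ in which period $t$ is idle and set up, respectively. Start with $F_0^0=F_0$ and $F_0^1\equiv+\infty$. With $s=y-d_1-\dots-d_t$, we have

$$
\begin{aligned}
F_t^0(y)&=h_t(s)+\min\{F_{t-1}^0(y),\,F_{t-1}^1(y)\},\\
F_t^1(y)&=h_t(s)+\min_x\{p_t(x)+A_t(y-x)\},
\end{aligned}
$$

where $A_t(z)=\min\{\rho_t+F_{t-1}^0(z),\,F_{t-1}^1(z)\}$. The minimization over $x$ is of the same type as in (3), and the remaining work is $O(D)$ per period. This proves the following.

**Theorem 4** *Under the assumptions of Theorem 3, its time bound also holds with backlogging, inventory bounds and integer start-up costs of absolute value at most $W$.*

## 5 A Lower Bound

An elementary adversary argument explains why we have concentrated on the factor $\bar q$.

**Theorem 5** *Let $n\ge2$ and $d\ge1$, and let every demand equal $d$. Fix any capacities $c_t\geq 2d$ and any nonnegative production costs that vanish on $\{0,\dots,2d\}$. Suppose that an algorithm learns the holding costs only by evaluating them, and that for all holding costs it returns the optimal value with probability at least $2/3$. Then its expected number of evaluations is $\Omega(n^2d)$ in the worst case.*

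**Proof.** In the reference instance, let $h_t(s)=1$ for $s\ge0$ and $h_t(s)=+\infty$ for $s<0$. Its optimal value is $n$.

Take any $(t,s)$ with $1\le t<n$ and $0\le s\le d\min\{t,n-t\}$. Produce $td+s$ units in the first $t$ periods and $(n-t)d-s$ units in the others. In both parts, produce as early as possible with at most $2d$ units per period. This plan has no production cost and no backlog, and it has $s_t=s$. Changing the single value $h_t(s)$ to 0 therefore lowers the optimal value to $n-1$.

The algorithm behaves identically on the two instances until it evaluates $h_t(s)$. On the reference instance it must thus evaluate $h_t(s)$ with probability at least $1/3$. There are at least $d\lfloor n^2/4\rfloor$ choices of $(t,s)$, and the bound follows by summation. $\square$

In this model the algorithm of Shaw and Wagelmans is therefore optimal for bounded $\bar q$. For $\bar q=c^{o(1)}$ it is optimal up to a factor $c^{o(1)}$.

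## 6 Conclusion

For integer costs, we have reduced the exponent of $\bar q$ in the bound $O(n^2\bar q\bar d)$ whenever the capacities are polynomial in $\bar q$, at the price of polylogarithmic factors. The holding costs remain arbitrary, and backlogging, inventory bounds and start-up costs are still allowed. The constant $\gamma$ is extremely small, so we do not expect the method to be useful in computations, and we report none. We do not know whether $\varepsilon$ can be made independent of $\alpha$, or whether a similar saving is possible for real costs.
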